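# Tight Round Complexity of High-Dimensional Decentralized Convex Optimization with Node-Dependent Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $V$ nodes of a connected graph that minimize a sum of private convex functions over a ball of radius $R$. Each function has its own modulus of smoothness; the main example is an $L_i$-smooth loss plus an $M_i$-Lipschitz regularizer. For every graph and every assignment of moduli, we determine the minimax error after $T$ communication rounds up to a universal constant, provided $T$ is at least twelve times the diameter $\Delta$. In our model the nodes know the graph and the moduli, messages and dimension are unrestricted, and the number and norms of local oracle queries are bounded independently of the dimension. On planar graphs with hop distance $d$, the number of rounds needed for accuracy $\epsilon$ is
$$\Theta\Big(\Delta+\min_o\Big[R\sqrt{\textstyle\sum_i L_i\,d(o,i)^2/\epsilon}+\frac R\epsilon\textstyle\sum_i M_i\,d(o,i)\Big]\Big).$$
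On general graphs this expression is correct within a factor $O(\log V)$, and the tight answer replaces the center $o$ by a set of nodes that can average quickly. The upper bound comes from a deterministic multi-rate primal-dual method. The lower bound covers randomized algorithms with proximal oracles.

## 1. Introduction

Devices that train a model together rarely contribute equally. One may store most of the data, another may hold a few badly scaled samples, and only some may carry regularizers. The time spent communicating should therefore depend on where in the network the difficult parts of the objective are located.

We study this dependence for the problem
$$\min_{x\in\mathcal X}\ F(x):=\sum_{i=1}^V\phi_i(x),\qquad \mathcal X=\{x\in\mathbb R^n:\|x\|\le R\},\tag{1}$$
where the convex function $\phi_i$ is private to node $i$ of a connected graph. In the *composite case*, $\phi_i=f_i+h_i$, where $f_i$ is convex and $L_i$-smooth, and $h_i$ is convex and $M_i$-Lipschitz. We write $L=\sum_iL_i$ and $M=\sum_iM_i$.

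**Table 1.** Representative bounds on the number of rounds, with additive terms omitted. Here $\gamma$ is the spectral gap of a given gossip matrix.

| Reference | Local functions | Rounds | Shown to be tight for |
|---|---|---|---|
| [3] | smooth | $\Delta R\sqrt{L/\epsilon}$ | the worst placement of the functions |
| [3] | Lipschitz | $R\sqrt{V\sum_iM_i^2}/(\epsilon\sqrt\gamma)$ | a worst graph with gap $\gamma$ |
| [1] | composite | $O(1/\epsilon)$, with a multiplier-dependent constant | no lower bound on rounds given |
| This paper | smooth, Lipschitz, composite, Hölder | Theorem 1 | every graph and all local constants |

Our starting point is the work of Rajawat and Kumar [1]. They treat node-dependent smoothness and private regularizers, and they seek guarantees that do not depend on an arbitrarily chosen mixing matrix. Their primal-dual methods need $O(1/\epsilon)$ rounds to reduce a cumulative Bregman divergence to $\epsilon$. As in communication sliding [4], the constant depends on the optimal multipliers, which conceal the effect of the topology. This leaves open which function of the graph and of the local constants is the true cost.

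Earlier optimality results answer a worst-case version of this question. Arjevani and Shamir [2] obtain the orders $1/\sqrt\epsilon$ and $1/\epsilon$ as lower bounds by dividing a chain function between two parties. Scaman et al. [3] place those parties far apart in a network; see also [5] for optimal gossip methods under strong convexity. Yarmoshik and Klimenko [6] use expanders to show that nonuniform local constants can force an additional logarithm. Tyurin [7] studies a different resource, link bandwidth, through minimum cuts. To our knowledge, no earlier result is tight for a prescribed graph together with prescribed local constants.

We give such a result, with no logarithmic gap. It counts rounds only, and it holds in the high-dimensional oracle model of Sec. 2.1, where the nodes know the graph and the constants and may send messages of any length. Informally, a node at distance $d$ from the bulk of the objective contributes an error of order
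$$L_i(Rd/T)^2+M_i(Rd/T),$$
and these contributions add. The distance $d$ includes the time that the bulk needs to average, which is computed by semidefinite programming. Table 2 lists some consequences.

**Table 2.** Optimal number of rounds in the model of Sec. 2.1, up to constant factors. The constants in the last row depend on the degree and the expansion.

| Network and local constants | Rounds |
|---|---|
| Path, $L_i=i^{-3}$, $M_i=0$ | $V+R\sqrt{(\log V)/\epsilon}$ |
| Square grid, equal $L_i$, and $M$ spread evenly on a $k\times k$ subgrid, $k\ge2$ | $\sqrt V(1+R\sqrt{L/\epsilon})+kMR/\epsilon$ |
| Regular bounded-degree expander, equal $L_i$ and equal $M_i$ | $\log V+R\sqrt{L/\epsilon}+MR/\epsilon$ |

The main difficulty is the lower bound. The standard two-party construction sees one distance scale and misses the factor $\sqrt{\log V}$ in the first row. We instead make all scales act on one chain of coordinates, and certify their combined effect with a partition of unity. A second construction turns any obstruction to local averaging into a hard optimization problem.

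Several ingredients have precedents. Using different terms at different rates is the principle of sliding [4, 8], and mixtures of proximal terms at several time scales appear in the work of Zhang and Jaillet [9]. We also use growing primal-dual weights [10], operator extrapolation [11], and inexact smoothness [12]. Hiding a chain by a random rotation follows [13, 14]. Our graph parameters are related to averaging with signed weights [15], finite-range approximation of averaging projections [16], and the spread constant [17].

Sec. 2 states the main theorem and develops a generic algorithm. Sec. 3 gives its two variants, and Sec. 4 proves the lower bounds. Sec. 5 derives explicit formulas.

*Notation:* Norms without subscripts are Euclidean for vectors and spectral for matrices. Matrices indexed by nodes act blockwise on collections of vectors. The symbols $c$ and $C$ denote positive universal constants. For a probability vector $\mu$, we write $\mu(A)=\sum_{i\in A}\mu_i$, and $\sqrt\mu$ is its entrywise square root.

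## 2. Decentralized Multi-Rate Primal-Dual Algorithm

Let $\mathcal G$ be a connected undirected graph with $V\ge2$ nodes, hop distance $d$, and diameter $\Delta$. A matrix has *range* $r$ if its $(i,k)$ entry vanishes whenever $d(i,k)>r$. We describe each local function by a bound on its Bregman divergence.

**Assumption 1.** Each $\phi_i:\mathbb R^n\to\mathbb R$ is convex, and for all $x,x'$ and $g\in\partial\phi_i(x)$,
$$\phi_i(x')-\phi_i(x)-\langle g,x'-x\rangle\le\omega_i(\|x'-x\|).$$
Here $\omega_i\ge0$, $\omega_i(0)=0$, the ratio $\omega_i(v)/v$ is nondecreasing, and $\omega_i(v)/v^2$ is nonincreasing. Not all $\omega_i$ vanish identically.

The composite case satisfies this with $\omega_i(v)=\frac12L_iv^2+2M_iv$. Hölder-smooth functions are also covered, with a different exponent at each node if desired. The assumption implies
$$2\omega_i(v)\le\omega_i(2v)\le4\omega_i(v),\qquad \omega_i(v)\le\omega_i(\rho)\,(1+v^2/\rho^2)\quad(\rho>0).\tag{2}$$

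### 2.1. Round Complexity: Preliminaries

An algorithm runs in phases $t=0,\dots,T$. During a phase, node $i$ computes and calls its oracle. Given $x$ and $\gamma>0$, the oracle returns $\phi_i(x)$, a subgradient at $x$, and $\operatorname{prox}_{\gamma\phi_i}(x)$. Consecutive phases are separated by a *round*, in which neighbors exchange messages of any length. After phase $T$, each node outputs a point $\hat x_i\in\mathcal X$. The nodes know $\mathcal G$, $R$, $T$ and the moduli, and they may share randomness.

Some restriction is needed to stop a node from learning and transmitting its entire function. We require that for every $B$ there be a number $Q$, independent of $n$, with the following property. Whenever all $\phi_i$ are $B$-Lipschitz on $\mathcal X$, each node makes at most $Q$ calls, all at points of norm at most $Q$. With $F^\star$ the optimal value of (1), define
$$\operatorname{Err}(T)=\inf_{\text{algorithms}}\ \sup_{n,\,(\phi_i)}\ \max_i\ \mathbb E\,[F(\hat x_i)-F^\star].$$

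Put $s=R/T$. For each integer $r\ge1$, define the probability vector
$$\mu^r_i=\omega_i(sr)\Big/\sum_k\omega_k(sr).$$
Call $r$ *mixing* if some real matrix $P$ of range $r-1$ satisfies
$$\big\|P-\sqrt{\mu^r}\sqrt{\mu^r}^{\,\top}\big\|\le\tfrac15.$$
Every $r>\Delta$ is mixing. Let the *mixing radius* $r_\star$ be the largest $r$ that is not mixing, or $0$ if there is none. Set $\bar r=r_\star+1$ and $\mu=\mu^{\bar r}$, and define
$$\Phi(T)=\max_{A:\ \mu(A)\ge1/4}\ \sum_{i=1}^V\omega_i\Big(\frac RT\big[r_\star+d(i,A)\big]\Big).\tag{3}$$

**Theorem 1.** *For every connected graph and all moduli as in Assumption 1:*

(a) *$\operatorname{Err}(T)=\infty$ if $T<\Delta$.*

(b) *$\operatorname{Err}(T)\ge c\,\Phi(T)$ if $T\ge\Delta$.*

(c) *$\operatorname{Err}(T)\le C\,\Phi(T)$ if $T\ge12\Delta$, even for deterministic algorithms that use only subgradients.*

*The same statements hold for the composite class, with $\omega_i(v)=\frac12L_iv^2+2M_iv$, even if $f_i$ and $h_i$ have separate oracles.*

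Part (a) is immediate. Take nodes $i,k$ at distance $\Delta$, let $\phi_k(x)=\pm Bx_1$, and let the other functions vanish. The output of $i$ does not depend on the sign. Its expected error is therefore at least $BR$ for one sign, and $B$ is arbitrary. Parts (c) and (b) are proved in Secs. 3 and 4.

We will use the following consequence of mixing:
$$r>r_\star\ \text{ and }\ d(X,Y)\ge r\quad\Longrightarrow\quad\mu^r(X)\,\mu^r(Y)\le\tfrac1{25}.\tag{4}$$
Indeed, the $X\times Y$ block of $P$ vanishes, whereas that of the rank-one matrix has norm $\sqrt{\mu^r(X)\mu^r(Y)}$.

### 2.2. Generic Multi-Rate Algorithm

Each node picks $g_i\in\partial\phi_i(0)$ and defines $\psi_i=\phi_i-\phi_i(0)-\langle g_i,\cdot\rangle$. Then $0\le\psi_i(x)\le\omega_i(\|x\|)$, and the conjugate satisfies $\psi_i^*(0)=0$.

The algorithm is specified by a *design* with three parts.

1. **Hosts and dual nodes.** The hosts are the support of a probability vector $\nu$. The set $\mathcal D$ of dual nodes consists of all $i$ with $\omega_i\not\equiv0$, except that a sole host may be left out.
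2. **Couplings.** There are integer periods $\tau_0,\dots,\tau_J$, each dividing the next. For each $j$ there is a matrix $K_j$ of range $\tau_j$, with rows indexed by $\mathcal D$ and columns by hosts. They satisfy $\sum_jK_j=\mathbf 1\nu^\top$.
3. **Weights.** There are numbers $\rho_i\in(0,R]$, $\kappa_j\ge0$, and $\sigma_{ij}\ge0$ with $0<\sum_j\sigma_{ij}\le1$.

Writing
$$\ell_i=\frac{\omega_i(\rho_i)}{\rho_i^2},\qquad \|w\|_\nu^2=\sum_k\nu_k\|w_k\|^2,\qquad \|y\|_{(j)}^2=\sum_{i\in\mathcal D}\frac{\sigma_{ij}}{\ell_i}\|y_i\|^2,$$
we require
$$|\langle y,K_jw\rangle|\le\sqrt{\kappa_j}\,\|y\|_{(j)}\|w\|_\nu\quad\text{for all }w,y.\tag{5}$$
If $\mathcal D$ is empty, the sole host can solve (1) alone once it knows $\sum_ig_i$. We therefore assume $\mathcal D\neq\emptyset$.

Let $\chi(x)=\langle\sum_ig_i,x\rangle+\sum_{i\notin\mathcal D}\psi_i(x)$ on $\mathcal X$, and $\chi=\infty$ elsewhere. Every host can evaluate $\chi$ after $\Delta$ rounds. On $\mathcal X$, the objective $F$ equals $\chi+\sum_{i\in\mathcal D}\psi_i$ plus a constant. For $z=(w,y)$, put
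$$\Theta(z)=\sum_k\nu_k\chi(w_k)+\sum_{i\in\mathcal D}\psi_i^*(y_i),\qquad G_jz=(K_j^\top y,\,-K_jw).$$

Iterate $z^t$ receives weight $2t-1$. Scale $j$ divides the iterations into blocks of length $\tau_j$, so that block $b$ has total weight $\alpha_{j,b}=(2b-1)\tau_j^2$. Let $\bar z_{j,b}$ be the weighted average of the iterates in block $b$, with $\bar z_{j,b}=0$ for $b\le0$. Define
$$c_{j,b}=G_j\big[\alpha_{j,b}\bar z_{j,b-2}+(\alpha_{j,b-1}+\alpha_{j,b-2})(\bar z_{j,b-2}-\bar z_{j,b-3})\big],$$
$$\|z\|_{j,b}^2=\tau_j^2\Big(864\,\kappa_j\|w\|_\nu^2+\frac{b^2}6\|y\|_{(j)}^2\Big),$$
$$q_{j,b}(z)=\frac1{\alpha_{j,b}}\Big(\langle c_{j,b},z\rangle+\frac12\|z-\bar z_{j,b-1}\|_{j,b}^2\Big).$$

**Algorithm 1** (Multi-rate primal-dual). Let $N$ be a positive multiple of $\tau_J$.

1. Deliver $\sum_ig_i$ to the hosts, in $\Delta$ rounds.
2. For $t=1,\dots,N$, one iteration per round, compute
$$z^t=\arg\min_z\ \Theta(z)+\sum_jq_{j,\lceil t/\tau_j\rceil}(z).\tag{6}$$
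3. Set $\hat z=(\hat w,\hat y)=N^{-2}\sum_t(2t-1)z^t$. Deliver $\hat x=\sum_k\nu_k\hat w_k$ to all nodes, in $\Delta$ rounds.

Problem (6) separates across nodes. The only nonlocal quantity is $c_{j,b}$, which uses blocks $b-2$ and $b-3$. Its ingredients thus have at least $\tau_j$ rounds to travel a distance of at most $\tau_j$, and no node ever waits.

The $y_i$-update is one proximal call, by Moreau's identity. The $w_k$-update is a projection onto $\mathcal X$, or a proximal step on $\mathcal X$ for a host left out of $\mathcal D$. Subgradients also suffice. Each update is a strongly convex problem whose solution is Lipschitz in the earlier iterates. All relevant norms and constants are bounded in terms of the design, $N$, $R$, the moduli and $\max_i\|g_i\|$, and the last quantity can be shared in Step 1. The subgradient method therefore reproduces $F(\hat x)$ to any prescribed accuracy with a dimension-independent number of bounded queries. Since $\operatorname{Err}$ is an infimum, we may analyze exact updates.

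### 2.3. Analysis of Algorithm 1

The first lemma shows that each scale compensates for its own delay, whatever the other scales do.

**Lemma 2.** *For every $j$, every sequence $z^1,\dots,z^N$, and every $z=(u,v)$,*
$$\sum_t(2t-1)\big\langle\nabla q_{j,\lceil t/\tau_j\rceil}(z^t),z^t-z\big\rangle\ \ge\ N^2\big(\langle v,K_j\hat w\rangle-\langle\hat y,K_ju\rangle\big)-\frac12\|z\|_{j,1}^2-\frac14\sum_t(2t-1)\|y^t-v\|_{(j)}^2.$$

*Proof.* Drop the index $j$ where possible and let $m=N/\tau$. In this proof, set $\bar z_b=z$ for $b>m$. Put $\delta_b=\bar z_b-\bar z_{b-1}$ and $e_b=\bar z_b-z$.

The linear parts of the $q_b$ contribute $\sum_{b=1}^m\langle c_b,e_b\rangle$. By definition,
$$\alpha_bG\bar z_b-c_b=G\big[\alpha_b\delta_b+\alpha_b\delta_{b-1}-(\alpha_{b-1}+\alpha_{b-2})\delta_{b-2}\big].$$
Collecting the coefficients of each $G\delta_b$ gives
$$\sum_{b=1}^m\langle\alpha_bG\bar z_b-c_b,e_b\rangle=-\sum_{b=1}^m\big\langle G\delta_b,\ \alpha_b\delta_{b+1}+(\alpha_b+\alpha_{b+1})\delta_{b+2}\big\rangle.$$
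For $b'\ge b\ge1$, condition (5) and Cauchy–Schwarz yield
$$|\langle Gz',z''\rangle|\le\frac{\|z'\|_b\|z''\|_{b'}}{12b\tau^2}.$$
Moreover, $\alpha_b\le2b\tau^2$, $\alpha_b+\alpha_{b+1}=4b\tau^2$, and $\delta_{m+2}=0$. The preceding sum is therefore at most $(\frac16+\frac13)\sum_{b=1}^{m+1}\|\delta_b\|_b^2$. Since $G$ is skew-symmetric, $\sum_{b=1}^m\alpha_b\langle G\bar z_b,e_b\rangle=-N^2\langle G\hat z,z\rangle$. Hence
$$\sum_{b=1}^m\langle c_b,e_b\rangle\ge N^2\big(\langle v,K\hat w\rangle-\langle\hat y,Ku\rangle\big)-\frac12\sum_{b=1}^{m+1}\|\delta_b\|_b^2.\tag{7}$$

By Jensen's inequality within each block, the quadratic parts contribute at least
$$\frac12\sum_{b=1}^m\big(\|\delta_b\|_b^2+\|e_b\|_b^2-\|e_{b-1}\|_b^2\big)=\frac12\sum_{b=1}^{m+1}\|\delta_b\|_b^2-\frac12\|z\|_{j,1}^2-\frac{\tau^2}{12}\sum_{b=1}^m(2b+1)\|\bar y_b-v\|_{(j)}^2.$$
Here we used $e_0=-z$ and $e_m=-\delta_{m+1}$. Bound $(2b+1)\tau^2$ by $3\alpha_b$, apply Jensen's inequality to $\|\bar y_b-v\|_{(j)}^2$, and add (7). ∎

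**Lemma 3.** *Algorithm 1 uses at most $N+2\Delta$ rounds, and*
$$F(\hat x)-F^\star\le\sum_{i\in\mathcal D}\omega_i(\rho_i)+\frac{R^2}{N^2}\sum_j\tau_j^2\Big(432\,\kappa_j+\sum_{i\in\mathcal D}\sigma_{ij}\ell_i\Big).$$

*Proof.* If $y\in\partial\psi_i(x)$, then (2) gives
$$\psi_i(x+h)\le\psi_i(x)+\langle y,h\rangle+\ell_i\|h\|^2+\omega_i(\rho_i).$$
Taking conjugates, we obtain for every $y'$
$$\psi_i^*(y')\ge\psi_i^*(y)+\langle x,y'-y\rangle+\frac{\|y'-y\|^2}{4\ell_i}-\omega_i(\rho_i).\tag{8}$$
Choose $z=(u,v)$, where every $u_k$ equals a minimizer $x^\star$ and $v_i\in\partial\psi_i(\hat x)$. The optimality condition of (6), together with (8), implies
$$\sum_j\big\langle\nabla q_{j,\lceil t/\tau_j\rceil}(z^t),z^t-z\big\rangle\le\Theta(z)-\Theta(z^t)-\sum_{i\in\mathcal D}\Big(\frac{\|y_i^t-v_i\|^2}{4\ell_i}-\omega_i(\rho_i)\Big).$$
Multiply by $2t-1$, sum over $t$, and apply Lemma 2 to each scale. The terms in $\|y_i^t-v_i\|^2$ are absorbed because $\sum_j\sigma_{ij}\le1$. Using $\sum_jK_j=\mathbf 1\nu^\top$ and the convexity of $\Theta$, we get
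$$\sum_{i\in\mathcal D}\big(\langle v_i,\hat x\rangle-\langle\hat y_i,x^\star\rangle\big)+\Theta(\hat z)-\Theta(z)\le\sum_{i\in\mathcal D}\omega_i(\rho_i)+\frac1{2N^2}\sum_j\|z\|_{j,1}^2.$$
By the Fenchel–Young relations and the convexity of $\chi$, the left side is at least $F(\hat x)-F^\star$.

It remains to bound $z$. We have $\|u\|_\nu\le R$. Inequality (8) with $x=\hat x$, $y=v_i$ and $y'=0$ gives
$$\frac{\|v_i\|^2}{4\ell_i}\le\psi_i(\hat x)+\omega_i(\rho_i)\le2\omega_i(R)\le2\ell_iR^2.$$
Substituting these bounds into $\|z\|_{j,1}^2$ proves the lemma. ∎

## 3. Algorithm Variants

Throughout this section $T\ge12\Delta$. Both designs have $\tau_J\le4\Delta$. We take $N$ to be the largest multiple of $\tau_J$ not exceeding $T-2\Delta$. Then $N\ge T/2$, so $R/N\le2s$.

### 3.1. Single-Center Primal-Dual

The first variant has one host, and each other node interacts with it at a period comparable to their distance.

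**Lemma 4.** *For every node $o$, we have $\operatorname{Err}(T)\le C\sum_i\omega_i(s\,d(o,i))$.*

*Proof.* Let $o$ be the sole host, left out of $\mathcal D$. Take $\tau_j=2^j$ for $0\le j\le\lceil\log_2\Delta\rceil$. For $i\in\mathcal D$, let $j_i=\lceil\log_2d(o,i)\rceil$ and $\rho_i=s2^{j_i}$. Set both $(K_j)_{io}$ and $\sigma_{ij}$ to one if $j=j_i$, and to zero otherwise. By Cauchy–Schwarz, (5) holds with $\kappa_j=\sum_{i:j_i=j}\ell_i$.

Since $s^2\tau_{j_i}^2\ell_i=\omega_i(\rho_i)$, Lemma 3 bounds the error by $C\sum_{i\in\mathcal D}\omega_i(\rho_i)$. Finally, use $\rho_i\le2s\,d(o,i)$ and (2). ∎

This variant needs little bandwidth. Once per block, scale $j$ broadcasts one vector and aggregates one vector along a shortest-path tree. Each link thus carries at most four vectors per round on average during Step 2.

### 3.2. Distributed-Center Primal-Dual

On well-connected graphs, many hosts together can do better than one. We first construct the hosts and then assign the nodes to them.

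**Lemma 5.** *There are a probability vector $\nu$ and a matrix $W$ of range $r_\star$, indexed by the support of $\nu$, such that*
$$|\mu(A)-\nu(A)|\le\tfrac14\quad\text{for all }A,\qquad \|(W^m-\mathbf 1\nu^\top)w\|_\nu\le4^{-m}\|w\|_\nu\quad\text{for all }m\ge1.$$
*If $r_\star=0$, then $\nu$ is a point mass.*

*Proof.* Let $v=\sqrt\mu$. Since $\bar r$ is mixing, there is a matrix $P$ of range $r_\star$ with $\|P-vv^\top\|\le1/5$, and we may take it symmetric. By Weyl's inequality, its top eigenvalue $\lambda$ is at least $4/5$ and all other eigenvalues lie in $[-1/5,1/5]$. Let $u$ be a unit top eigenvector, and set $\nu_k=u_k^2$.

The identity $\lambda u=\langle v,u\rangle v+(P-vv^\top)u$ shows that the component of $u$ orthogonal to $v$ has norm at most $1/4$. Hence
$$\tfrac12\sum_k|u_k^2-v_k^2|\le\tfrac12\|u-v\|\,\|u+v\|=\sqrt{1-\langle u,v\rangle^2}\le\tfrac14.$$
Restrict $P$ to the support of $u$. The restriction still satisfies $Pu=\lambda u$ and $\|P/\lambda-uu^\top\|\le1/4$. With $U=\operatorname{diag}(u)$, put $W=U^{-1}PU/\lambda$. Then
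$$W^m-\mathbf 1\nu^\top=U^{-1}(P/\lambda-uu^\top)^mU,$$
which gives the contraction. If $r_\star=0$, then $P$ is diagonal with a simple top eigenvalue, so $u$ has one nonzero entry. ∎

**Lemma 6.** *There are radii $d_i\le\Delta$ and a nonnegative row-stochastic matrix $S$, with columns indexed by the support of $\nu$, such that $S_{ik}=0$ for $d(i,k)>d_i$ and*
$$\sum_i\mu_iS_{ik}\le4\nu_k\quad\text{for all }k,\qquad \sum_i\omega_i(sd_i)\le2\Phi(T).$$

*Proof.* Minimize $\sum_{i,k}S_{ik}\,\omega_i(s\,d(i,k))$ over nonnegative row-stochastic matrices with $\sum_i\mu_iS_{ik}\le2\nu_k$. The choice $S=\mathbf 1\nu^\top$ is feasible. By linear programming duality, the optimal value is
$$\max_{p\ge0}\Big\{\sum_i\min_k\big[\omega_i(s\,d(i,k))+\mu_ip_k\big]-2\nu^\top p\Big\}.$$
Given $p$, let $A$ be the set of hosts with $p_k\le2\nu^\top p$. Markov's inequality gives $\nu(A)\ge1/2$, so $\mu(A)\ge1/4$. For each $i$, choose a nearest $k\in A$. This bounds the expression in braces by $\sum_i\omega_i(s\,d(i,A))\le\Phi(T)$.

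Take an optimal matrix. Let $d_i$ be the smallest radius around $i$ within which row $i$ has mass at least $1/2$. That row has mass at least $1/2$ at distances $\ge d_i$, so $\sum_i\omega_i(sd_i)\le2\Phi(T)$. Restrict each row to its radius and renormalize. This at most doubles each entry. ∎

*Proof of Theorem 1(c).* If $r_\star=0$, Lemma 5 gives a node $o$ with $\mu_o\ge3/4$. The set $A=\{o\}$ is then allowed in (3), and Lemma 4 applies.

Suppose $r_\star\ge1$. Take $\nu,W,S,d_i$ from Lemmas 5 and 6, and let $\mathcal D=\{i:\omega_i\not\equiv0\}$. Let $j_i$ and $J$ be the least nonnegative integers with $2^{j_i}\bar r\ge d_i$ and $2^J\bar r\ge\Delta$. Set
$$\tau_j=2^{j+1}\bar r,\qquad\rho_i=s2^{j_i}\bar r,\qquad\sigma_{ij}=\tfrac12\,8^{j_i-j}\quad(j\ge j_i),$$
and $\sigma_{ij}=0$ for $j<j_i$. Since $2^J\bar r\le2\Delta$, we have $\tau_J\le4\Delta$ and $\rho_i\le R$.

Put $E_j=S(W^{2^j}-\mathbf 1\nu^\top)$ for $j<J$, and $E_J=0$. Let $P_j$ agree with $\mathbf 1\nu^\top+E_j$ on the rows with $j_i\le j$, and vanish on the other rows. For $j<J$, its nonzero rows are rows of $SW^{2^j}$, so it has range $\tau_j$. The matrix $P_J=\mathbf 1\nu^\top$ has range $\Delta\le\tau_J$. With $P_{-1}=0$, the matrices $K_j=P_j-P_{j-1}$ therefore have the required ranges and sum.

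Let $\bar\ell=4\sum_i\omega_i(s\bar r)/(s\bar r)^2$. Because $\rho_i\ge s\bar r$, we have $\ell_i\le\bar\ell\mu_i/4$. Jensen's inequality on the rows of $S$, followed by Lemmas 6 and 5, gives
$$\sum_i\ell_i\|(E_jw)_i\|^2\le\bar\ell\,16^{-2^j}\|w\|_\nu^2.$$
Row $i$ of $K_j$ is zero for $j<j_i$. It is row $i$ of $\mathbf 1\nu^\top+E_j$ for $j=j_i$, and row $i$ of $E_j-E_{j-1}$ for $j>j_i$. Consequently
$$\sum_{i:j_i\le j}\frac{\ell_i}{\sigma_{ij}}\|(K_jw)_i\|^2\le\kappa_j\|w\|_\nu^2,\qquad \kappa_j:=4\sum_{i:j_i=j}\ell_i+8^{j+1}4^{-2^j}\bar\ell,$$
and (5) follows by Cauchy–Schwarz.

Now $\sum_j32^j4^{-2^j}<\infty$, $\sum_j\sigma_{ij}\tau_j^2\le\tau_{j_i}^2$, and $s^2\tau_{j_i}^2\ell_i=4\omega_i(\rho_i)$. Also $(s\bar r)^2\bar\ell\le4\sum_i\omega_i(\rho_i)$. Lemma 3 thus bounds the error by $C\sum_i\omega_i(\rho_i)$. Since $\rho_i\le2s\max\{r_\star,d_i\}$,
$$\sum_i\omega_i(\rho_i)\le4\sum_i\omega_i(sr_\star)+4\sum_i\omega_i(sd_i)\le12\Phi(T).\qquad∎$$

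Computing the design takes at most $\Delta$ semidefinite programs, one eigenvector, and one linear program. The maximization in (3) is never performed.

## 4. Lower Bounds

Throughout this section $T\ge\Delta$. Let $H$ be the Huber function, equal to $v^2/2$ on $[0,1]$ and to $v-1/2$ beyond.

Suppose that some nodes $i$ are given affine maps $\mathcal A_i$ on $\mathbb R^m$. A *schedule* is a family of subspaces $\mathcal S_{i,t}\subseteq\mathbb R^m$, indexed by all nodes and $0\le t\le T$, with two properties:

- $\mathcal S_{k,t-1}\subseteq\mathcal S_{i,t}$ whenever $d(i,k)\le1$.
- For each $t$, each coordinate $\xi\mapsto\langle a,\xi\rangle-b$ of $\mathcal A_i$ is either *open*, meaning $a\in\mathcal S_{i,t}$, or *closed*, meaning $a\perp\mathcal S_{i,t}$ and $b=0$.

The following form of the rotation argument of [13, 14] is proved in Appendix A.

**Lemma 7.** *Suppose that the maps $\mathcal A_i$ admit a schedule, have linear parts of norm at most $2$, and vanish at a common point of norm at most $R$. Then for any numbers $\rho_i>0$ and any node $k$,*
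$$\operatorname{Err}(T)\ge\inf_{\xi\in\mathcal S_{k,T}}\ \frac12\sum_i\omega_i(\rho_i)\,H\Big(\frac{\|\mathcal A_i\xi\|}{2\rho_i}\Big),$$
*where the sum is over the nodes that are given a map. This also holds for the composite class with separate oracles.*

### 4.1. Cost of Averaging

**Lemma 8.** $\operatorname{Err}(T)\ge c\sum_i\omega_i(sr_\star)$.

*Proof.* We may assume $r:=r_\star\ge1$. Since $r$ is not mixing, duality yields a unit vector $e$, a number $\kappa\ge c$, and vectors $a_i,b_i$ of norm at most one such that
$$\langle a_i,b_k\rangle=0\ \text{ if }d(i,k)<r,\qquad\sum_i\mu_i^ra_i=\sum_i\mu_i^rb_i=\kappa e.\tag{9}$$
See Appendix B for the derivation.

Let $N=\lfloor T/r\rfloor+1\le2T/r$ and $h=R/\sqrt{2N}$. The variable $\xi$ consists of scalars $\zeta_1,\dots,\zeta_N$ and vectors $u_1,\dots,u_N$. Set $\zeta_0=h$, a constant. For $p=1,\dots,N$, the map $\mathcal A_i$ has the two coordinates
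$$\langle b_i,u_p\rangle-\langle b_i,e\rangle\zeta_{p-1},\qquad\langle a_i,u_p\rangle-\langle a_i,e\rangle\zeta_p.\tag{10}$$
Each $u_p$ and each $\zeta_p$ occurs in at most two coordinates, so the linear part has norm at most $2$. All maps vanish at the point $\zeta_p=h$, $u_p=he$, which has norm $R$.

Write $t=pr+t'$ with $0\le t'<r$. Let $\mathcal S_{i,t}$ be spanned by all coordinates of $(\zeta_1,u_1),\dots,(\zeta_p,u_p)$, together with the vectors $b_k$ with $d(i,k)\le t'$, placed in block $u_{p+1}$. These subspaces are nested as required.

The coordinates (10) with index at most $p$ are open, as is the first coordinate with index $p+1$. The second coordinate with index $p+1$ is closed by (9), and all later ones are closed. Thus we have a schedule, and $\zeta_N=0$ on every $\mathcal S_{k,T}$.

Subtract the two coordinates in (10), average over $i$ with weights $\mu^r$, and sum over $p$. By (9), the result is $\kappa(\zeta_N-h)$. For $\xi\in\mathcal S_{k,T}$, Cauchy–Schwarz therefore gives
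$$\sum_i\mu_i^r\|\mathcal A_i\xi\|\ge\frac{\kappa h}{\sqrt{2N}}\ge\frac{\kappa sr}4.$$
Apply Lemma 7 with $\rho_i=sr$. Jensen's inequality yields $\operatorname{Err}(T)\ge\frac12H(\kappa/8)\sum_i\omega_i(sr)$. ∎

### 4.2. Cost of Distant Nodes

We next show that the errors caused by different distance scales add.

**Lemma 9.** *If $\mu(A)\ge1/4$, then*
$$\operatorname{Err}(T)\ge c\sum_{i:\ d(i,A)>r_\star}\omega_i(s\,d(i,A)).$$

*Proof.* Write $\pi_i=d(i,A)$ and denote the sum by $\Sigma$. We may assume $\Sigma>0$.

**Step 1: Mass near $A$.** We claim that for every $r=2^j\bar r$ with $j\ge0$,
$$\mu^r\{\pi<r\}\ge\tfrac14,\qquad\mu^r\{\pi<r/2\}\ge\tfrac18.\tag{11}$$
Both inequalities hold for $j=0$, since both sets contain $A$. By (2), $\mu^{2r}\ge\mu^r/2$ entrywise. The first inequality at $r$ therefore implies the second at $2r$. By (4), it also implies $\mu^r\{\pi\ge2r\}\le4/25$. Hence $\mu^r\{\pi<2r\}\ge1/2$, which gives the first inequality at $2r$.

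**Step 2: Selecting groups.** For $r=2^j\bar r$, the *shell* of radius $r$ is $\{i:r\le\pi_i<2r\}$. Its weight is the sum of $\omega_i(sr)$ over the shell. By (2), the weights total at least $\Sigma/4$.

Keep the heaviest residue class of $j$ modulo $5$, and discard shells of weight zero. Scan the remaining shells outward, starting a new run whenever a shell weighs more than twice the current run. Successive run weights more than double, so the last run contains at least half of the retained weight.

Denote the shells of that run by $X_1,\dots,X_J$, their radii by $r_1<\dots<r_J$, and their weights by $\Omega_1,\dots,\Omega_J$. Then $r_J\le\Delta$, each $r_{a+1}$ is a multiple of $32r_a$, and
$$\Omega:=\sum_{a=1}^J\Omega_a\ge\frac\Sigma{40},\qquad\varrho_a:=\frac{\Omega_a}{\Omega_1+\dots+\Omega_a}\le\frac23\quad(a\ge2).\tag{12}$$
Add the group $X_0=\{\pi<r_1/2\}$, with $r_0=r_1$ and $\Omega_0=\Omega_1$. By (11), and because $\pi$ is 1-Lipschitz,
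$$\sum_{i\in X_a}\omega_i(sr_a)\ge\frac{\Omega_a}8,\qquad d(X_a,X_{a'})\ge\frac{\max\{r_a,r_{a'}\}}2\quad(a\ne a').\tag{13}$$
Put $\theta_a=\Omega_a/\Omega$, so that $1\le\sum_{a=0}^J\theta_a\le2$.

**Step 3: The instance and its schedule.** Let $N$ be the least multiple of $32r_J$ that is at least $96T$. Then $N\le128T$. Use the positions $\mathcal P=\{-N+1,\dots,2N\}$. The entries $\xi_1,\dots,\xi_{2N}$ are variables, while $\xi_p=h:=R/\sqrt{2N}$ is constant for $p\le0$. Define
$$\mathcal C_a=32r_a\mathbb Z\quad(a\ge1),\qquad\mathcal C_0=16r_1+32r_1\mathbb Z.$$
Group $a$ divides $\mathcal P$ into intervals, starting a new interval at each point of $\mathcal C_a$.

Every node of $X_a$ receives the same map $\mathcal A_a$, which subtracts from each $\xi_p$, $p\in\mathcal P$, the mean of $\xi$ over the interval containing $p$. Its linear part has norm at most one. All these maps vanish when every variable equals $h$, which is a point of norm $R$.

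For $i\in X_a$, let $\operatorname{cl}_i(p)$ be the right endpoint of the group-$a$ interval containing $p$. For nodes in no group, let $\operatorname{cl}_i(p)=p$. Define
$$p_i(-1)=0,\qquad p_i(t)=\operatorname{cl}_i\Big(\max_{k:\,d(i,k)\le1}p_k(t-1)\Big),$$
and let $\mathcal S_{i,t}$ be spanned by the first $p_i(t)$ variables. Each interval of node $i$ lies either entirely at or before $p_i(t)$, or entirely after it. Its coordinates are open in the first case and closed in the second. This is therefore a schedule.

The number $p_i(T)$ is obtained by composing the maps $\operatorname{cl}$ along a walk of at most $T$ steps. Applying the map of one group twice in succession has no further effect. The first group visited adds at most $32r_J\le32T$. Each later change to a group $a$ adds at most $32r_a$, and it takes at least $r_a/2$ steps by (13). Hence $p_i(T)\le96T\le N$. Every $\xi\in\mathcal S_{k,T}$ thus has $\xi_p=0$ for $p>N$.

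**Step 4: A partition of unity.** For $a\ge1$, put $b_a(p)=\min\{1,\operatorname{dist}(p,\mathcal C_a)/r_a\}$. Let $\beta_1=1$ and $\beta_a=\frac32\varrho_a\le1$ for $a\ge2$. Define
$$\varphi_a=\beta_ab_a\prod_{l>a}(1-\beta_lb_l)\quad(a\ge1),\qquad\varphi_0=(1-b_1)\prod_{l>1}(1-\beta_lb_l).$$
These functions sum to one, and each $\varphi_a$ vanishes on $\mathcal C_a$.

For $l\ge2$, let $q_l(p)=1$ if $\lfloor p/r_l\rfloor\bmod32$ is $0$ or $31$, and let $q_l(p)=1-\beta_l$ otherwise. At both $p$ and $p+1$, the factor $1-\beta_lb_l$ lies in $[0,q_l(p)]$.

Now let $p$ be uniform on $\mathcal P$, and write $\|\cdot\|_{\rm rms}$ for the root mean square. The digits $\lfloor p/r_l\rfloor\bmod32$ are independent and uniform, because $32r_l$ divides both $r_{l+1}$ and $|\mathcal P|$. Since $\varrho_l\le2/3$,
$$\|q_l\|_{\rm rms}^2\le\tfrac19+\tfrac89\big(1-\tfrac32\varrho_l\big)^2=1-\tfrac83\varrho_l+2\varrho_l^2\le(1-\varrho_l)^2.$$
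By (12), $\beta_a\prod_{l>a}(1-\varrho_l)\le\frac32\theta_a$ for $a\ge1$. Independence therefore gives $\|\varphi_a\|_{\rm rms}\le\frac32\theta_a$.

To bound $\varphi_a(p+1)-\varphi_a(p)$, change one factor at a time. Factor $l$ changes by at most $1/r_l$. Omitting $q_l$ from the product enlarges our bound by a factor of at most $(1-\varrho_l)^{-1}\le3$. Thus
$$\|\varphi_a(\cdot+1)-\varphi_a\|_{\rm rms}\le\frac32\theta_a\Big(\frac1{r_a}+\sum_{l>a}\frac3{r_l}\Big)\le\frac{51}{31}\,\frac{\theta_a}{r_a}.$$
The bounds obtained for $\varphi_1$ also hold for $\varphi_0$, by the same argument.

Let $\eta$ equal one on $[1,N+1]$, vanish at $-N+1$ and $2N+1$, and be linear on the two remaining stretches. Define
$$\lambda_a(p)=(\eta\varphi_a)(p)-(\eta\varphi_a)(p+1),\qquad p\in\mathcal P.$$
Since $\eta$ is $(1/N)$-Lipschitz and $N\ge32r_a$, the preceding estimates give
$$\|\lambda_a\|\le2\sqrt{3N}\,\theta_a/r_a.\tag{14}$$

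**Step 5: The error.** The entries of $\lambda_a$ sum to zero over each interval of group $a$. Hence $\langle\lambda_a,\xi\rangle=\langle\lambda_a,\mathcal A_a\xi\rangle$, with inner products taken over $\mathcal P$.

On the other hand, $\sum_a\lambda_a(p)=\eta(p)-\eta(p+1)$. This equals $-1/N$ for $p\le0$ and vanishes for $1\le p\le N$. For $\xi\in\mathcal S_{k,T}$, it follows that $\sum_a\langle\lambda_a,\xi\rangle=-h$. By Cauchy–Schwarz and (14),
$$\sum_{a=0}^J\theta_a\frac{\|\mathcal A_a\xi\|}{2sr_a}\ge\frac h{4s\sqrt{3N}}=\frac T{4\sqrt6\,N}\ge\frac1{1300}.$$
Apply Lemma 7 with $\rho_i=sr_a$ for $i\in X_a$. Using (13), Jensen's inequality, and (12), we conclude that
$$\operatorname{Err}(T)\ge\frac\Omega{16}\,H\Big(\frac1{2600}\Big)\ge c\,\Sigma.\qquad∎$$

*Proof of Theorem 1(b).* Let $A$ attain the maximum in (3). By (2),
$$\Phi(T)\le4\sum_i\omega_i(sr_\star)+4\sum_{i:\ d(i,A)>r_\star}\omega_i(s\,d(i,A)).$$
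Lemmas 8 and 9 bound each sum by $C\operatorname{Err}(T)$. ∎

## 5. Effect of Topology and Heterogeneity

Let $T_\epsilon$ be the least $T$ with $\operatorname{Err}(T)\le\epsilon$.

### 5.1. A Common Smoothness Exponent

**Corollary 10.** *Suppose that $\omega_i(v)=m_iv^p$ for a common $p\in[1,2]$. On every connected graph,*
$$T_\epsilon=\Theta\big(\Delta+R(\Gamma_p/\epsilon)^{1/p}\big),\qquad\Gamma_p=\max_{A:\ \mu(A)\ge1/4}\ \sum_im_i\,[r_\star+d(i,A)]^p.$$

*Proof.* Every $\mu^r$ is proportional to $(m_i)$, so $\mu$ and $r_\star$ do not depend on $T$. Hence $\Phi(T)=\Gamma_p(R/T)^p$, and Theorem 1 applies. ∎

The cases $p=2$ and $p=1$ cover smooth and nonsmooth problems, respectively.

### 5.2. When One Center Suffices

For $\beta\ge1$, call $\mathcal G$ *$\beta$-decomposable* if the following holds for every $r>0$. There is a random partition of the nodes into sets of $d$-diameter at most $\beta r$, such that each ball of radius $r$ lies in a single set with probability at least $3/4$. Known padded decompositions give:

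- $\beta=O(\log V)$ for every graph [18];
- $\beta=O(1)$ for graphs excluding a fixed minor, including trees and planar graphs [19, 20];
- $\beta=O(1)$ for graphs of bounded doubling dimension [21].

**Corollary 11.** *In the composite case, let*
$$\Psi_\epsilon=\min_o\Big[R\sqrt{\textstyle\sum_iL_i\,d(o,i)^2/\epsilon}+\frac R\epsilon\textstyle\sum_iM_i\,d(o,i)\Big].$$
*If $\mathcal G$ is $\beta$-decomposable, then*
$$c\,(\Delta+\Psi_\epsilon/\beta)\le T_\epsilon\le C\,(\Delta+\Psi_\epsilon).$$

*Proof.* The upper bound follows from Lemma 4. By Theorem 1(a,b), the lower bound follows if, for each $T\ge\Delta$, some node $o$ satisfies
$$\Phi(T)\ge\sum_i\omega_i\big(s\,d(o,i)/(2\beta)\big).\tag{15}$$
If $r_\star=0$, take the node with $\mu_o\ge3/4$ given by Lemma 5.

Otherwise, apply decomposability with $r=\bar r$. Call a node *padded* if its ball of radius $\bar r$ lies in one part. For some partition, the padded nodes have $\mu$-mass at least $3/4$.

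Suppose every part had mass below $1/4$. Collecting parts greedily would divide the padded nodes into two sets, each of mass at least $1/4$, at distance greater than $\bar r$. This contradicts (4). Some part $A$ therefore has $\mu(A)\ge1/4$. For $o\in A$,
$$d(o,i)\le\beta\bar r+d(i,A)\le2\beta\,[r_\star+d(i,A)],$$
which proves (15). ∎

Thus the $1/\epsilon$ cost of private regularizers is governed by how far apart they are. It disappears when only one node has a regularizer.

### 5.3. Examples

*Path.* With $L_i=i^{-3}$, we have $\min_o\sum_iL_i(i-o)^2=\Theta(\log V)$. The choice $o=1$ gives the upper bound, and every $o$ costs at least $(o-1)^2+\sum_{2o\le i\le V}1/(4i)$. This proves the first row of Table 2, which improves on the diameter bound $VR/\sqrt\epsilon$. Of any two sets at distance $r\ge1$, one has total smoothness $O(r^{-2})$. The two-party construction therefore gives only order $R/\sqrt\epsilon$.

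*Grid.* Every center has $\sum_iL_id(o,i)^2=\Theta(LV)$. The minimum of $\sum_iM_id(o,i)$ is $\Theta(kM)$. This gives the second row.

*Expander.* A constant power of the lazy random-walk matrix approximates the average within $1/5$, so $r_\star=O(1)$. Also $r_\star\ge1$ by Lemma 5. The fraction of nodes at distance at least $r$ from a set of mass $1/4$ decays geometrically in $r$. Hence $\Phi(T)=\Theta(Ls^2+Ms)$, which gives the third row. Most nodes lie at distance $\Theta(\log V)$ from any fixed center, so the factor $\beta$ in Corollary 11 cannot be removed in general.

## 6. Conclusions

We determined the round complexity of high-dimensional decentralized convex optimization over a ball, up to universal constants, for every graph and every assignment of local moduli satisfying Assumption 1. The answer combines the time needed to average over the bulk of the objective with a sum of contributions from the nodes outside it. On planar graphs it reduces to choosing the best center.

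The results have several limitations. They do not optimize the number of local oracle calls, and the distributed-center variant may send many vectors over a link in one round. Both designs require knowledge of the graph and the moduli, so they do not meet the goal in [1] of avoiding prior coordination. Private hard constraints are covered only when they can be replaced by Lipschitz exact penalties. Whether the same bounds can be attained with optimal variance-reduced oracle counts and without prior coordination is not settled here.

## Appendix A. Proof of Lemma 7

Fix $\eta>0$ and $n>m$. Let $U$ be a uniformly random $n\times m$ matrix with orthonormal columns, independent of the algorithm. Let $\mathcal B_i$ be the cube of vectors with entries in $[-\eta,\eta]$ in the target space of $\mathcal A_i$. Define
$$\phi_i(x)=\frac{\omega_i(\rho_i)}2\,H\Big(\frac{\operatorname{dist}(\mathcal A_iU^\top x,\mathcal B_i)}{2\rho_i}\Big),$$
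and set $\phi_i=0$ at nodes without a map. Then $F\ge0$ and $F^\star=0$.

The function $H(\operatorname{dist}(\cdot,\mathcal B_i))$ is the Moreau envelope of a distance function. It is therefore convex, 1-smooth and 1-Lipschitz. It follows that the Bregman divergence of $\phi_i$ between points at distance $v$ is at most
$$\omega_i(\rho_i)\min\{v^2/\rho_i^2,\ v/\rho_i\}\le\omega_i(v),$$
so Assumption 1 holds.

In the composite case, split the coefficient as $\frac14L_i\rho_i^2+M_i\rho_i$. This writes $\phi_i$ as an $L_i$-smooth function plus an $M_i$-Lipschitz function. Both are known multiples of $\phi_i$, so the oracle of $\phi_i$ simulates their separate oracles.

The Lipschitz constants do not depend on $n$ or $U$. Let $Q$ be the corresponding bound on the algorithm's queries. We may make each node enforce this bound whatever answers it receives, without changing its behavior on these instances.

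Consider a modified run in which the calls of node $i$ in phase $t$ are answered using $\phi_{i,t}$, the function obtained by keeping only the open coordinates of $\mathcal A_i$. This function depends on $U$ only through its restriction to $\mathcal S_{i,t}$. By induction and the nesting property, everything node $i$ does in phase $t$ is determined by this restriction and the algorithm's randomness.

Condition on these. For a unit vector $a\perp\mathcal S_{i,t}$, the vector $Ua$ is uniform on the unit sphere of a subspace of dimension at least $n-m$. Every query or output $x$ of node $i$ in that phase therefore satisfies
$$\mathbb E\,\operatorname{dist}(U^\top x,\mathcal S_{i,t})^2\le\frac{m\max\{Q,R\}^2}{n-m}.$$
There are at most $V(T+1)(Q+1)$ such points to consider. By Markov's inequality and a union bound, all these distances are at most $\eta/2$ with probability tending to one as $n\to\infty$.

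On this event, every closed coordinate lies in $[-\eta,\eta]$ at each query $x$. Thus $\phi_i$ and $\phi_{i,t}$ have the same value and gradient at $x$. The point $\operatorname{prox}_{\gamma\phi_{i,t}}(x)$ lies in $x+U\mathcal S_{i,t}$, so the closed coordinates take the same values there as at $x$. The two gradients also agree at this point, which is therefore $\operatorname{prox}_{\gamma\phi_i}(x)$. Every answer in the modified run is correct, and it coincides with the true run.

On the same event, $U^\top\hat x_k$ is within $\eta/2$ of $\mathcal S_{k,T}$. By Lipschitz continuity, $F(\hat x_k)$ is at least the claimed infimum minus $O(\eta)$, with a constant independent of $n$. Average over $U$, let $n\to\infty$, and then let $\eta\to0$. ∎

## Appendix B. Derivation of (9)

Let $v=\sqrt{\mu^r}$. The spectral-norm distance from $vv^\top$ to the subspace of matrices of range $r-1$ exceeds $1/5$. By duality, there is a matrix $Z$ of nuclear norm at most one such that $v^\top Zv>1/5$ and $Z_{ik}=0$ whenever $d(i,k)<r$.

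Factor $Z=Z_1Z_2^\top$, with both factors of Frobenius norm at most one. Let $a_i$ and $b_i$ be the $i$th rows of $Z_1$ and $Z_2$, divided by $v_i$. If $v_i=0$, take both to be zero. These vectors satisfy the orthogonality in (9). Their $\mu^r$-second moments are at most one, and their $\mu^r$-means satisfy $\langle\bar a,\bar b\rangle>1/5$.

Replace every vector of norm greater than $20$ by zero. This preserves orthogonality and moves each mean by at most $1/20$. The new means have norm at most one and satisfy $\vartheta:=\langle\bar a,\bar b\rangle\ge1/10$.

To make the means equal, use the BFGS matrix and its inverse:
$$\Lambda=I-\frac{\bar a\bar a^\top}{\|\bar a\|^2}+\frac{\bar b\bar b^\top}\vartheta,\qquad\Lambda^{-1}=\Big(I-\frac{\bar a\bar b^\top}\vartheta\Big)\Big(I-\frac{\bar b\bar a^\top}\vartheta\Big)+\frac{\bar a\bar a^\top}\vartheta.$$
Both are positive definite with norm at most $131$, and $\Lambda\bar a=\bar b$. Replace $a_i$ by $\Lambda^{1/2}a_i/230$ and $b_i$ by $\Lambda^{-1/2}b_i/230$. Orthogonality is preserved and all norms are at most one. The two means now coincide and have norm $\sqrt\vartheta/230\ge1/730$. This proves (9). ∎
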